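# On the Domination and Agnostic Learnability of Automata and Hidden Markov Models That Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a low-rank sequence model which forgets its past on its own typical output is dominated, on every string, by an *acyclic probabilistic finite automaton* (APFA) with short memory. Let $M$ be a distribution of rank at most $n$ on strings of length $D$, for instance a hidden Markov model (HMM) with $n$ states. Suppose that after every history, the next $L$ symbols determine the law of the remaining ones up to expected variation distance $\eta$. Then some position-dependent Markov chain $H$ of order less than $2L$ satisfies $M(x)\le \exp(3nD\eta^{1/3})H(x)$ for all $x$. The theorem extends to windows of variable length.

It follows that such models can be learned agnostically, with no approximation factor. Given samples from an arbitrary source, our algorithm finds a possibly larger APFA whose KL-divergence from the source exceeds that of the best model by at most $\varepsilon$. It takes polynomial time for HMMs with a fixed alphabet, a fixed mixing rate, and any number of states. It takes quasi-polynomial time for $\gamma$-observable HMMs and for $\mu$-distinguishable automata, with $\gamma$ and $\mu$ fixed. Under a sparse noisy parity assumption, the last bound is optimal up to the constant in the exponent for every fixed $\mu\le 1/4$. We also give an on-line version for arbitrary sequences of strings.

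## 1. INTRODUCTION

Probabilistic automata and HMMs are fitted to speech, handwriting, and text, none of which is generated by a small automaton. Yet the usual guarantees for efficient learning algorithms assume that the data come from the model class. Ron, Singer, and Tishby [16] proved such a guarantee for APFAs whose states are $\mu$-*distinguishable*. They closed their paper with the *agnostic* question: if the source is arbitrary, can a learner do nearly as well as the best automaton?

In this paper we study this question for automata and HMMs together. For a source $P$ and a class $\mathcal C$, we want a hypothesis $\widehat H$ with

$$\mathrm{KL}(P\|\widehat H)\le \inf_{M\in\mathcal C}\mathrm{KL}(P\|M)+\varepsilon. \tag{1}$$

Here $\varepsilon$ is the excess for a whole string, and the infimum may be arbitrarily large.

Many models *forget*: on their own output, a window of recent symbols predicts almost as well as the entire past. This property does not obviously help with (1). It holds only on average, and the source may be concentrated on the exceptional strings along which the model forgets nothing.

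Our main theorem shows that, for a model of low rank, average forgetting is enough. There is a single short-memory automaton $H$ which gives *every* string at least $e^{-\varepsilon}$ times its probability under $M$. Thus $H$ is nearly as good as $M$ for all sources at once. The learner does not have to find $M$, since short-memory automata can be fitted by counting.

Let $n$ bound the number of states, let $D$ be the string length and $\Sigma$ the alphabet, and put $N=nD|\Sigma|/\varepsilon$. We achieve (1), for every source, in the following times.

| Class | Running time |
|---|---|
| HMMs with mixing rate $\lambda$ and arbitrary emissions | $N^{O(\ln\lvert\Sigma\rvert/\lambda)}$ |
| $\gamma$-observable HMMs with arbitrary transitions | $N^{O(\ln\lvert\Sigma\rvert/\gamma^4)}$ |
| $\mu$-distinguishable automata, with or without cycles | $N^{O(\ln N/\mu^2)}$ |
| All but a $\Delta$ fraction of the APFAs on any leveled graph, for fixed $\Sigma$ | $(N/\Delta)^{O(1)}$ |

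The learner is improper: its hypothesis is an APFA that may be much larger than the models it competes with.

The third row answers the question of [16] in quasi-polynomial time for fixed $\mu$. Assuming that sparse noisy parity is hard, we show that every learner needs time $N^{\Omega(\ln N/\mu+1/\mu^2)}$ when $1/\mathrm{polylog}\,N\le\mu\le1/4$. Under that assumption, the polynomial bound of [16] does not carry over to arbitrary sources.

### 1.1. Other Related Work

State merging was extended to cyclic automata by Clark and Thollard [8], and analyzed in variation distance by Palmer and Goldberg [15]; see [5] for recent work on streams. Spectral methods learn HMMs under rank conditions [12, 14]. These guarantees concern data generated by a model in the class. Without restrictions, proper training is hard [1], and even learning width-two APFAs from their own output is as hard as noisy parity [13].

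The closest results are those on prediction from short windows. Sharan, Kakade, Liang, and Valiant [17] show that a window of length $L$ has excess loss $(\ln n)/L$ per symbol on the output of any $n$-state HMM. They also prove matching lower bounds. An entropy argument of Feder, Merhav, and Gutman [9] gives the same rate against finite-state predictors on individual sequences. These results need no forgetting assumption, but for total error $\varepsilon$ they require a window as long as the string.

Exponential forgetting under the model's own law is known for mixing HMMs (Boyen and Koller [7]) and observable HMMs (Golowich, Moitra, and Rohatgi [11]). Related exponential bounds hold for deterministic and path-mergeable sources [19, 20]. We use the results of [7, 11] directly. If all transition probabilities are bounded away from zero, the filter forgets along every string [2], and truncation gives a short-memory approximation. Truncation is also used to compete with Kalman filters [10]. Our contribution is to obtain a guarantee on every string from forgetting that holds only on average. We know of no earlier algorithm achieving (1) in comparable time for the classes above.

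We borrow barycentric spanners from Awerbuch and Kleinberg [3]. Normalizing an upper envelope is Shtarkov's device [18], and our dictionaries are in the spirit of Ziv and Lempel [21].

### 1.2. Organization of the Paper

Sections 2 and 3 contain the definitions and the learning model. The algorithm appears in Section 4. Section 5 proves the domination theorem and the learning guarantee, and Section 6 treats the on-line case. Section 7 applies these results to specific classes, Section 8 proves the lower bound, and Section 9 lists open problems.

## 2. PRELIMINARIES

Let $|\Sigma|\ge2$. Logarithms are natural unless a base is shown, and $\mathrm{TV}$ is half the $L_1$ distance. For a distribution $\nu$ on strings, $\nu(w)$ is the probability that the string begins with $w$. If this is positive, $\nu_w$ is the conditional law of the rest. Terms of weight zero are omitted from sums.

A *model* is a distribution $M$ on $\Sigma^D$. A *history* is a word $z$ with $M(z)>0$. The *rank* of $M$ is
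$$\max_t\ \dim\operatorname{span}\{M_z: z \text{ a history of length } t\}.$$

An HMM has a hidden Markov chain on $n$ states, and at each step emits a symbol whose law depends on the current state. Its transition and emission matrices may vary with the position. Its rank is at most $n$.

A *probabilistic finite automaton* (PFA), as in [16], emits $a$ from state $q$ with probability $\pi(q,a)$ and moves to the state $\tau(q,a)$. We write $P_q$ for the law of its output from $q$. It is $\mu$-*distinguishable* if for all $q\ne q'$ some word $s$ has $|P_q(s)-P_{q'}(s)|\ge\mu$. An APFA is a PFA with an acyclic graph.

To handle strings of different lengths, let the final state emit a new blank symbol forever, and keep the first $D$ symbols. This preserves distinguishability. It also preserves the divergence from any source on strings of length at most $D$. A PFA with $n$ states gives a model of rank at most $n$.

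A *dictionary* is a tuple $U=(U_0,\dots,U_{D-1})$, where $U_t$ is a prefix-closed set of words of length less than $D-t$ that contains the empty word. Its size is $|U|=\sum_t|U_t|$. Set operations on dictionaries are performed position by position. The *blocks at position $t$* are
$$W_t=\{ua: u\in U_t,\ a\in\Sigma,\ ua\notin U_t\}.$$
This is a *complete prefix code*: each word of length $D-t$ has exactly one prefix in $W_t$. So each $x\in\Sigma^D$ has a unique parse into consecutive blocks. We regard the position of a block as part of its description.

The graph $G(U)$ remembers the previous block and the unfinished one. Its nonfinal states are triples $(s,v,u)$, where $v$ is a block ending at position $s$ (empty if $s=0$) and $u\in U_s$. On the symbol $a$, it moves to $(s,v,ua)$ if $ua\in U_s$. Otherwise it moves to $(s+|ua|,ua,\text{empty})$, or to the final state if $s+|ua|=D$. The graph is acyclic and has at most $2|\Sigma|^2|U|^2$ edges. We write $\mathcal H(U)$ for the set of APFAs on this graph.

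The *window dictionary* $U^L$ contains at position $t$ all words of length less than $\min(L,D-t)$. Its size is at most $D|\Sigma|^L$. The members of $\mathcal H(U^L)$ are position-dependent Markov chains of order less than $2L$.

**Definition 2.1.** A model $M$ is $(U,\eta)$-*forgetful* if there are distributions $Q^{t,w}$ on $\Sigma^{D-t-|w|}$, for $w\in W_t$, such that every history $z$ of length $t<D$ satisfies
$$\sum_{w\in W_t}M_z(w)\,\mathrm{TV}(M_{zw},Q^{t,w})\le\eta .$$

Note that $w$ is drawn from the model itself. The following lemma is proved in the Appendix.

**Lemma 2.1.** *If $M$ is $(U,\eta)$-forgetful and $U\subseteq U'$, then $M$ is $(U',2\eta)$-forgetful.*

## 3. THE LEARNING MODEL

The learner receives independent strings from an arbitrary distribution $P$ on $\Sigma^D$, together with parameters $\varepsilon,\delta\in(0,1]$. The loss of a model $H$ on $x$ is $\ell(H,x)=-\ln H(x)\ge0$, and $\ell(H,P)$ denotes its expectation under $P$. This differs from $\mathrm{KL}(P\|H)$ only by the entropy of $P$. The learner must achieve (1) with probability at least $1-\delta$.

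**Definition 3.1.** Let $M$ have rank $n$. Its *memory size* $K_\varepsilon(M)$ is the least size of a dictionary $U$ for which $M$ is $(U,(\varepsilon/(16nD))^3)$-forgetful.

The memory size is always finite, since we may use the dictionary whose blocks all reach position $D$. The batch algorithm is given a bound $K$ and competes with every model of memory size at most $K$. It is not told their dictionaries.

## 4. THE LEARNING ALGORITHM

### 4.1. An Informal Description of the Algorithm

The algorithm uses a first sample to choose a graph and a second sample to set the probabilities. It puts the substrings of the first sample, with their positions, into a dictionary $V$. A competing model may need entries that are missing from $V$, but those entries are rare under the source. The extra entries of $V$ do little harm, by Lemma 2.1. The algorithm then counts how often each edge of $G(V)$ is used.

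### 4.2. A Formal Description of the Algorithm

For $x\in\Sigma^D$, let $U(x)$ be the dictionary whose entries at position $t$ are the proper prefixes of $x_{t+1}\cdots x_D$. Then $|U(x)|\le D^2$. Put
$$\kappa=\frac{\varepsilon}{16D},\qquad \Lambda=D\ln\frac{|\Sigma|}{\kappa},\qquad \alpha=\frac{\varepsilon}{8\Lambda}.$$
The *smoothing* $H^\kappa$ of an APFA $H$ replaces each next-symbol probability $p$ by $(1-\kappa)p+\kappa/|\Sigma|$. For every $x$,

$$\ell(H^\kappa,x)\le\min\{\ell(H,x)+\varepsilon/8,\ \Lambda\}. \tag{2}$$

**Algorithm Parse-and-Count**

1. Draw $m_1=\lceil (K/\alpha)\ln(2D^2K/(\alpha\delta))\rceil$ strings. Let $V$ be the union of their dictionaries $U(x)$.
2. Build $G(V)$. Let $b$ be its number of edges, and put $\sigma=\varepsilon/(8b\Lambda)$.
3. Draw $m_2=\lceil\sigma^{-2}\ln(4b/\delta)\rceil$ new strings, and count the uses of each edge.
4. Let $H_0\in\mathcal H(V)$ use the relative frequencies at each visited state and the uniform law at the other states.
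5. Output $\widehat H=H_0^\kappa$.

## 5. ANALYSIS OF THE LEARNING ALGORITHM

The first theorem is our main result. The second is its consequence for learning.

**Theorem 1.** *Let $M$ have rank at most $n$ and be $(U,\eta)$-forgetful, where $0<\eta\le1$. Then there is $H\in\mathcal H(U)$ such that*
$$M(x)\le \exp(3nD\eta^{1/3})\,H(x)\qquad\text{for every }x\in\Sigma^D.$$

**Theorem 2.** *For every source $P$, with probability at least $1-\delta$, the output of Parse-and-Count satisfies*
$$\mathrm{KL}(P\|\widehat H)\le\mathrm{KL}(P\|M)+\varepsilon$$
*simultaneously for all $M$ with $K_\varepsilon(M)\le K$. The running time is polynomial in $K$, $D$, $|\Sigma|$, $1/\varepsilon$, and $\ln(1/\delta)$.*

### 5.1. Motivating Discussion

One cannot prove Theorem 1 by approximating all the conditional probabilities of $M$. Consider an HMM with two states that toss coins of bias $1/3$ and $2/3$, and a third state that emits a special symbol. Each coin state either stays put or moves to the third state, with probability $1/2$ each. The third state stays put with probability $1/2$ and otherwise picks a coin. This model forgets exponentially fast on average. Along $0101\cdots01$, however, the odds between the coins return to their earlier value after every pair. No window predicts as $M$ does on all strings.

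We therefore allow individual predictions to be too small and compensate elsewhere. Roughly, a local prediction can fall short only if the previous block was surprisingly unlikely under $M$. Low rank provides an envelope of mass at most $n$ over all possible predictions. By adding a small multiple of this envelope to our own predictions, we gain a large factor at each surprise and limit the loss at the next block. The gain pays for the loss.

The resulting weights do not sum to one. A second estimate shows that normalizing them costs little.

### 5.2. The Envelope: Formal Definitions

Fix $M$, $U$, and $\eta$ as in Theorem 1, and put $\theta=\eta^{1/3}$.

**Lemma 5.1.** *For each $t$ there are at most $n$ distributions $R^t_1,R^t_2,\dots$, each of the form $M_z$ with $|z|=t$, such that every $M_z$ with $|z|=t$ equals $\sum_i c_iR_i^t$ with all $|c_i|\le1$.*

*Proof.* This is the barycentric spanner of [3]. Fix coordinates on the span of the $M_z$, and choose among the $M_z$ a basis whose determinant has the largest absolute value. Cramer's rule bounds the coefficients. ∎

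For $v\in W_t$, define $S(v)=\sum_iR^t_i(v)$. For every history $z$ of length $t$,

$$M_z(v)\le S(v),\qquad\text{and}\qquad\sum_{v\in W_t}S(v)\le n. \tag{3}$$

At position $0$ there is only one history, so there $S(v)=M(v)$.

If $v\in W_t$ ends at $s<D$ and $w\in W_s$, define
$$Q(w|v)=Q^{t,v}(w),\qquad E(v,w)=\sum_i\bigl|R_i^t(vw)-R_i^t(v)Q(w|v)\bigr|.$$
The expression $\nu(vw)-\nu(v)Q(w|v)$ is linear in $\nu$. Lemma 5.1 therefore gives

$$M_z(vw)\le M_z(v)\,Q(w|v)+E(v,w). \tag{4}$$

Applying Definition 2.1 to each $R_i^t$ gives

$$\sum_{v\in W_t}\sum_wE(v,w)\le2n\eta. \tag{5}$$

Our local weights are

$$f(v,w)=\min\left\{S(w),\ \ Q(w|v)+\theta S(w)+\frac{E(v,w)}{\theta^2S(v)}\right\}. \tag{6}$$

If $S(v)=0$ then $E(v,w)=0$, and we read the quotient as zero. Since $\theta\le1$, we have $\theta S(w)\le f(v,w)\le S(w)$. For a string with parse $x=w_1\cdots w_k$, put
$$F(x)=M(w_1)\prod_{j=2}^kf(w_{j-1},w_j).$$

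**Lemma 5.2.** *$M(x)\le F(x)$ for every $x$.*

*Proof.* Assume $M(x)>0$, and let $p_j=M_{w_1\cdots w_{j-1}}(w_j)$. By (3), $0<p_j\le S(w_j)$. Put $\rho_1=1$ and $\rho_j=p_j/f(w_{j-1},w_j)$ for $j\ge2$, so that $M(x)/F(x)=\prod_j\rho_j$.

Call $j$ *surprising* if $p_j<\theta^2S(w_j)$. The index $1$ is not surprising. For $j\ge2$ we have three facts.

1. Always $\rho_j\le1/\theta$, because $f(w_{j-1},w_j)\ge\theta S(w_j)$.
2. If $j$ is surprising, then $\rho_j\le\theta$, for the same reason.
3. If $j-1$ is not surprising, then $\rho_j\le1$.

To see the third fact, apply (4) with $z=w_1\cdots w_{j-2}$ and divide by $p_{j-1}$:
$$p_j\le Q(w_j|w_{j-1})+\frac{E(w_{j-1},w_j)}{p_{j-1}}\le Q(w_j|w_{j-1})+\frac{E(w_{j-1},w_j)}{\theta^2S(w_{j-1})}.$$
So $p_j$ is at most both terms of the minimum in (6).

Consequently, whenever $\rho_j>1$, the index $j-1$ is surprising and $\rho_{j-1}\rho_j\le1$. These pairs $\{j-1,j\}$ are disjoint, since the first member of each has ratio at most one and the second has ratio greater than one. All remaining ratios are at most one. Hence $\prod_j\rho_j\le1$. ∎

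**Lemma 5.3.** *$\sum_xF(x)\le(1+3n\theta)^D$.*

*Proof.* Let $Z(v)$ be the total weight of the continuations of the block $v$. That is, $Z(v)=1$ if $v$ ends at $D$, and otherwise $Z(v)=\sum_wf(v,w)Z(w)$. Put
$$e(v)=\frac{\sum_wE(v,w)}{\theta^2S(v)},$$
with $e(v)=0$ if $v$ ends at $D$ or $S(v)=0$. By (5), for every $t$,

$$\sum_{v\in W_t}S(v)e(v)\le2n\eta/\theta^2=2n\theta. \tag{7}$$

The second term in (6) gives $\sum_wf(v,w)\le1+n\theta+e(v)$. The first term, together with (7), gives $\sum_wf(v,w)e(w)\le2n\theta$. Adding these,
$$\sum_wf(v,w)(1+e(w))\le(1+3n\theta)(1+e(v)).$$
Blocks are nonempty, so backward induction on the position $s$ at which $v$ ends yields
$$Z(v)\le(1+e(v))(1+3n\theta)^{D-s}.$$
Finally, $S=M$ on $W_0$. Using (7) once more,
$$\sum_xF(x)=\sum_{v\in W_0}M(v)Z(v)\le(1+2n\theta)(1+3n\theta)^{D-1}.\qquad∎$$

### 5.3. Proof of Theorem 1

Let $H=F/\sum_xF(x)$. By Lemmas 5.2 and 5.3, $M\le e^{3nD\theta}H$ everywhere.

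Condition $H$ on a sequence of blocks of positive probability, the last of which is $v$. The next block is then $w$ with probability $f(v,w)Z(w)/Z(v)$, which does not depend on the earlier blocks. The law of the next symbol thus depends only on the position, the previous block, and the unfinished block. Hence $H\in\mathcal H(U)$. ∎

Two examples show what the hypotheses are for. In both, suppose that $M\le e^\varepsilon H$ for a Markov chain $H$ of order $k$.

*The rank must enter polynomially.* Let $M$ emit a uniform $i\in\{1,\dots,n\}$ and then $k$ blanks. Its last symbol is $i$ with probability $\eta$, and is otherwise a blank. This model has rank at most $n$ and is $(U^1,\eta)$-forgetful. The probability under $H$ of $i$, then $k$ blanks, then $j$, has the form $a_ib_j$ with $\sum a_i\le1$ and $\sum b_j\le1$. Thus $\sum_i\sqrt{a_ib_i}\le1$, which forces $e^\varepsilon\ge n\eta$.

*Rare histories cannot be ignored.* With probability $\eta$, let $M$ emit $m$ independent groups of the form (random bit, $k$ blanks, the same bit). Otherwise it emits only blanks. This model has rank at most three and is within variation distance $\eta$ of a constant string. On a uniformly random string of the first kind, $H$ has expected loss at least $2m\ln2$. So one such string has $H(x)\le4^{-m}$, which forces $e^\varepsilon\ge\eta2^m$.

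### 5.4. Proof of Theorem 2

For each $M$, fix a dictionary $U$ attaining $K_\varepsilon(M)$. Say that a dictionary $V$ *covers* $x$ if $U(x)\cap U\subseteq V$.

**Lemma 5.4.** *For every dictionary $V$ there is $H\in\mathcal H(V)$ such that, for all $x$,*
$$\ell(H^\kappa,x)\le\ell(M,x)+3\varepsilon/8+\Lambda\cdot\mathbf 1[V\text{ does not cover }x].$$

*Proof.* Apply Lemma 2.1 and Theorem 1 to $U\cup V$. Since $3\cdot2^{1/3}/16<1/4$, we obtain $H'\in\mathcal H(U\cup V)$ with $M\le e^{\varepsilon/4}H'$. Define $H$ by copying the next-symbol laws of $H'$ at the states common to both graphs, and choosing the other laws arbitrarily.

If $V$ covers $x$, then $U(x)\cap(U\cup V)=U(x)\cap V$. Then $x$ visits the same states in both graphs, and $H(x)=H'(x)$. The claim follows from (2). ∎

Call a pair $(t,u)$ *heavy* if $u\in U(x)_t$ with probability at least $\alpha/K$ for $x\sim P$. There are at most $D^2K/\alpha$ heavy pairs. By the choice of $m_1$, all of them enter $V$, except with probability $\delta/2$. In that case, for every $U$ of size at most $K$, the uncovered strings have total probability at most $\alpha$.

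A string uses each edge of $G(V)$ at most once. By Hoeffding's inequality, except with probability $\delta/2$, all edge frequencies in the second sample are within $\sigma$ of their expectations. Let $\widehat P$ be the empirical law of that sample. The loss is a sum over edges, so every $H\in\mathcal H(V)$ then satisfies
$$|\ell(H^\kappa,\widehat P)-\ell(H^\kappa,P)|\le b\sigma\Lambda=\varepsilon/8.$$

Neither of these two events depends on $M$. Suppose that both hold, let $K_\varepsilon(M)\le K$, and take $H$ from Lemma 5.4. Relative frequencies minimize the empirical loss over $\mathcal H(V)$. Therefore
$$\begin{aligned}
\ell(\widehat H,P)&\le\ell(H_0,\widehat P)+\varepsilon/4\ \le\ \ell(H^\kappa,\widehat P)+\varepsilon/4\\
&\le\ell(H^\kappa,P)+3\varepsilon/8\ \le\ \ell(M,P)+3\varepsilon/4+\alpha\Lambda\ \le\ \ell(M,P)+\varepsilon.
\end{aligned}$$
The time bound follows from $|V|\le m_1D^2$ and $b\le2|\Sigma|^2|V|^2$. ∎

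## 6. AN ON-LINE VERSION OF THE ALGORITHM

### 6.1. An On-line Learning Model

Let $x^1,\dots,x^T\in\Sigma^D$ be any sequence, fixed in advance. In trial $j$ the learner announces a distribution $H_j$, sees $x^j$, and loses $\ell(H_j,x^j)$. The on-line algorithm of [16] assumes independent strings from a target automaton and may make an unrecoverable merge. Since domination holds string by string, we need no stochastic assumption and no such failure event.

### 6.2. An On-line Learning Algorithm

**Algorithm On-line-Parse-and-Count**

1. Start with the dictionary $V$ containing only empty words, and with all counts zero.
2. In each trial, announce the APFA on $G(V)$ whose edge probabilities at each state are proportional to one plus their counts.
3. On receiving $x$, increase the counts along its path.
4. With probability $p=T^{-3/4}$, replace $V$ by $V\cup U(x)$ and discard all counts.

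**Theorem 3.** *For every sequence $x^1,\dots,x^T$, every model $M$, and every $\varepsilon\in(0,1]$,*
$$\mathbb E\sum_j\ell(H_j,x^j)\le\sum_j\ell(M,x^j)+\varepsilon T+O\Bigl(T^{3/4}\bigl(K_\varepsilon(M)\Lambda+|\Sigma|^2D^4\ln(T+1)\bigr)\Bigr).$$
*The time per trial is polynomial in $D$, $|\Sigma|$, and $\ln T$. The expected number of edges in each hypothesis is $O(|\Sigma|^2D^4\sqrt T)$.*

*Proof.* Let $m$ be the number of restarts in step 4. It is binomial with mean $T^{1/4}$, so $\mathbb E(m+1)^2=O(T^{1/2})$ and $\mathbb E(m+1)^3=O(T^{3/4})$. There are at most $m+1$ epochs between restarts, and each graph has at most $b=2|\Sigma|^2(m+1)^2D^4$ edges.

Consider a state visited $h$ times in an epoch, and let $C$ be the multinomial coefficient of its symbol counts. The add-one rule assigns these symbols total probability $1/\bigl(C\binom{h+|\Sigma|-1}{|\Sigma|-1}\bigr)$. Any fixed law assigns them at most $1/C$. Summing over states, the loss in an epoch exceeds that of any member of $\mathcal H(V)$ by at most $b\ln(T+1)$. In each epoch we compare with the automaton $H^\kappa$ of Lemma 5.4.

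It remains to count the uncovered trials. Each is followed, with probability $p$, by the insertion into $V$ of a new entry of $U$. This can happen at most $K_\varepsilon(M)$ times. So the expected number of uncovered trials is at most $K_\varepsilon(M)/p$, and adding the contributions proves the inequality.

For the running time, store $V$ in tries and store only the nonzero counts. ∎

## 7. APPLICATIONS

To apply Theorems 2 and 3, we need only bound the memory size. This is a question about the model's own output, in which the source plays no part.

An HMM has *mixing rate* $\lambda$ if any two rows of each transition matrix are within variation distance $1-\lambda$. It is $\gamma$-*observable* if each emission matrix $O$ satisfies $\|bO-b'O\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on the states.

**Theorem 4.** *Let $N=nD|\Sigma|/\varepsilon$.*

*(a) An $n$-state HMM with mixing rate $\lambda$ has $K_\varepsilon\le N^{O(\ln|\Sigma|/\lambda)}$.*

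*(b) A $\gamma$-observable $n$-state HMM has $K_\varepsilon\le N^{O(\ln|\Sigma|/\gamma^4)}$.*

*(c) A $\mu$-distinguishable $n$-state PFA has $K_\varepsilon\le N^{O(\ln N/\mu^2)}$.*

*(d) Fix $\Sigma$ and a leveled graph of depth $D$ with at most $n$ states per level, in which each nonfinal state has one edge to the next level for each symbol. Draw the next-symbol laws independently and uniformly from the simplex. With probability at least $1-\Delta$, the resulting APFA has $K_\varepsilon\le(N/\Delta)^{O(1)}$.*

With Theorem 2, this gives the table in the Introduction. In (d), the learner does not know the graph, and the source may be chosen after the automaton is drawn. Throughout the proof, $\eta=(\varepsilon/(16nD))^3$, so that $\ln(1/\eta)=O(\ln N)$.

### 7.1. Hidden Markov Models

We use the window dictionary $U^L$. Let $Q^{t,w}$ be the law of the remaining symbols according to the Bayes filter that starts from the uniform distribution at position $t$ and reads $w$. Let $b'_w$ be its final belief, and let $b_w$ be the true belief after $zw$. Both future laws are mixtures of the same distributions, so
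$$\mathrm{TV}(M_{zw},Q^{t,w})\le\mathrm{TV}(b_w,b'_w).$$

For (a), we use two results of Boyen and Koller [7, Fact 1 and Theorem 3]. Conditioning on an observation drawn from the true belief does not increase the expected KL-divergence between the beliefs. A transition with mixing rate $\lambda$ multiplies the divergence by at most $1-\lambda$. The initial divergence is at most $\ln n$, so Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{TV}(b_w,b'_w)\le\sqrt{(1-\lambda)^L\ln n}.$$
Thus $L=O(\ln N/\lambda)$ suffices.

For (b), we use the stability theorem of Golowich, Moitra, and Rohatgi [11]. It states that, for an absolute constant $C$ and any true initial belief, $\mathbb E\|b_w-b'_w\|_1\le\eta$ whenever $L\ge C\gamma^{-4}\ln(n/\eta)$.

In both cases the claim follows from $|U^L|\le D|\Sigma|^L$. ∎

Theorem 1 also says something about training on a fixed data set. For these values of $L$, the position-dependent empirical Markov chain of order $2L-1$ has log-likelihood per string at least the *global* maximum over the class, less $\varepsilon$. This holds for every data set.

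### 7.2. Distinguishable and Typical Automata

Fix a position $t$ and two states $q,q'$ that can occur there. Call a word $w$ *live* if $t+|w|<D$ and $\tau(q,w)\ne\tau(q',w)$. Transitions of probability zero may be defined arbitrarily. For a complete prefix code $W$, put
$$B_{q,q'}(W)=\sum_{w\in W\text{ live}}\sqrt{P_q(w)P_{q'}(w)}.$$
Prefixes of live words are live. By the Cauchy–Schwarz inequality, refining the code therefore cannot increase $B_{q,q'}$.

**Lemma 7.1.** *Suppose that at most $n$ states can occur at each position, and that $B_{q,q'}(W_t)\le\eta/n$ for all $t,q,q'$. Then the automaton is $(U,\eta)$-forgetful.*

*Proof.* For $w\in W_t$, let $q^*$ maximize $P_{q^*}(w)$ among the states at position $t$. Let $Q^{t,w}$ be the law generated from $\tau(q^*,w)$. After a history leading to $q$, the word $w$ contributes to the error only if it is live for $(q,q^*)$. It then contributes at most $P_q(w)\le\sqrt{P_q(w)P_{q^*}(w)}$. The total error is at most $\sum_{q'}B_{q,q'}(W_t)\le\eta$. ∎

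*Proof of (c).* For each $t,q,q'$ we build a code in rounds, starting from the code containing only the empty word. In one round, treat each live word $w$ as follows. Choose a word $s$ whose probabilities from $\tau(q,w)$ and $\tau(q',w)$ differ by at least $\mu$. Extend $w$ by reading symbols until they complete $s$, depart from $s$, or reach position $D$. This replaces $w$ by at most $D|\Sigma|$ words.

Without the cutoff at $D$, the two laws $\nu,\nu'$ of the extension have variation distance at least $\mu$. Hence
$$\sum_v\sqrt{\nu(v)\nu'(v)}\le\sqrt{1-\mathrm{TV}(\nu,\nu')^2}\le\sqrt{1-\mu^2}.$$
The cutoff affects only extensions that are not live. So each round multiplies $B_{q,q'}$ by at most $\sqrt{1-\mu^2}$, and after $r=\lceil2\mu^{-2}\ln(n/\eta)\rceil$ rounds it is at most $\eta/n$.

The code has at most $(D|\Sigma|)^r$ words. It has fewer proper prefixes than words, since they are the internal nodes of a full tree. Let $U_t$ consist of the empty word and these proper prefixes, for all pairs $q,q'$. Then $W_t$ refines each of the codes, and Lemma 7.1 applies with $|U|\le n^2D(D|\Sigma|)^r$. ∎

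*Proof of (d).* For a uniform point $\pi$ of the simplex, let $c=\mathbb E\sqrt{|\Sigma|\pi(a)}$. By strict concavity $c<1$, and $c$ depends only on $|\Sigma|$.

A live word of length $L$ is emitted along the two paths from $2L$ distinct states, whose laws are independent. So for the window dictionary,
$$\mathbb E\,B_{q,q'}(W_t)\le|\Sigma|^L(c^2/|\Sigma|)^L=c^{2L}.$$
By Markov's inequality and a union bound, all these quantities are at most $n^2Dc^{2L}/\Delta$ with probability at least $1-\Delta$. Lemma 7.1 then applies with $L=O(\ln(N/\Delta))$. ∎

### 7.3. An Arbitrary Fixed Hidden Markov Model

If the constants may depend on the model, no mixing, observability, or distinguishability assumption is needed.

**Theorem 5.** *For every finite time-homogeneous HMM $M$ there are $C<\infty$ and $\rho<1$ with the following property. For all $D,k\ge1$, some position-dependent Markov chain $H$ of order at most $k$ satisfies*
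$$M(x)\le\exp(CD\rho^k)\,H(x)\qquad\text{for every }x\in\Sigma^D.$$

Against a fixed HMM, the excess loss per symbol thus decays exponentially in the order, uniformly over all strings. The theorem follows by applying Theorem 1, with $L=\lceil k/2\rceil$, to the next lemma. Its proof is in the Appendix and follows the exterior-square argument of Benoist, Fraas, Pautrat, and Pellegrini [6].

**Lemma 7.2.** *For every finite time-homogeneous HMM there are $C_0<\infty$ and $\rho_0\in(0,1)$ such that, for all $D$ and $L$, the law of its first $D$ symbols is $(U^L,\min\{1,C_0\rho_0^L\})$-forgetful.*

## 8. A LOWER BOUND

Let $A$ be a power of two, and let $f_1,\dots,f_k:\{1,\dots,A\}\to\{\pm1\}$ be secret, uniformly random functions. A *planted* example is a uniform tuple $(a_1,\dots,a_k)$ with the label $\prod_if_i(a_i)$, flipped with probability $1/4$. In a *null* example the label is uniform and independent of the tuple.

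**Assumption 8.1.** If $k\to\infty$ and $k\le\mathrm{polylog}\,A$, then distinguishing a stream of planted examples from a stream of null examples with advantage $1/A$ requires time $A^{\Omega(k)}$.

This is the blockwise form of the sparse noisy parity assumption; see [4] for background. We encode parities in automata as in [13]. To make the states distinguishable, we let the automaton emit hints about its state. The source does not supply these hints.

**Theorem 6.** *Suppose that Assumption 8.1 holds and that $1/\mathrm{polylog}\,N\le\mu\le1/4$. Consider a learner which, for every source, achieves (1) with $\varepsilon=1$ and probability $3/4$ against the $\mu$-distinguishable APFAs with $n$ states and depth at most $D$. Its hypothesis may be any distribution given by an evaluator. Then its running time, including evaluation, is $N^{\Omega(\ln N/\mu+1/\mu^2)}$.*

*Proof.* Let $64\le r\le\log_2A$ and $G=\{\pm1\}^r$. Let $u$ be the uniform law on $G$, and put $\nu_g=(1-2\mu)u+2\mu\,\delta_g$, where $\delta_g$ is the point mass at $g$. Then
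$$\mathrm{KL}(u\|\nu_g)\le\chi:=\min\{4\mu,\ 8\mu^22^r\}.$$
The first bound follows from $\nu_g\ge(1-2\mu)u$. The second follows from $\mathrm{KL}(u\|\nu_g)\le\sum_h(u(h)-\nu_g(h))^2/\nu_g(h)$. Put $k+1=\lfloor r/(25\chi)\rfloor$ and $J=\lceil\log_2(4(k+1))\rceil$. Take $r$ independent secrets, regarded as functions $f_i:\{1,\dots,A\}\to G$.

*The automaton.* The APFA $M_f$ has states $(i,j,g)$ for $1\le i\le k+1$, $0\le j<J$, and $g\in G$. It also has an end state, which emits the final symbol. It starts at $(1,0,\mathbf 1)$. At $(i,j,g)$ it does one of the following, with probability $1/2$ each.

- It emits a *hint* $(i,j,h)$ with $h\sim\nu_g$. It moves to $(i,j+1,g)$, or to the end state if $j+1=J$.
- If $i\le k$, it emits a uniform $a\in\{1,\dots,A\}$ and moves to $(i+1,0,gf_i(a))$. If $i=k+1$, it emits a *label*, namely $g$ with each coordinate independently flipped with probability $1/4$, and moves to the end state.

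The probability of the hint $(i,j,g)$ at the state $(i,j,g)$ exceeds its probability at any other state by at least $\mu$. So $M_f$ is $\mu$-distinguishable.

*The sources.* Let $P_f$ be the same process with $h$ uniform in every hint. Let $P_0$ also have a uniform label. Then $P_0$ does not depend on $f$ and is easy to evaluate. Inserting uniform hints and stopping as above turns an example with $r$ planted labels into a string from $P_f$. It turns an example with $r$ null labels into a string from $P_0$.

The expected number of hints is at most $k+1$. The label is reached with probability at least $1-(k+1)2^{-J}\ge3/4$, and each of its coordinates has conditional divergence more than $0.13$ from a fair bit. By the chain rule,
$$\mathrm{KL}(P_f\|M_f)\le(k+1)\chi\le0.04r,\qquad\mathrm{KL}(P_f\|P_0)\ge0.0975r.$$

*The test.* Run the learner to obtain $H$, and put
$$Y(x)=\ln\frac{H(x)+P_0(x)}{2P_0(x)}.$$
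Under $P_0$ the mean of $Y$ is at most zero, by Jensen's inequality. Under $P_f$, if the learner succeeds, the mean is at least
$$\mathrm{KL}(P_f\|P_0)-\mathrm{KL}(P_f\|H)-\ln2\ \ge\ 0.0575r-1-\ln2\ >\ 1.$$
Also $-\ln2\le Y\le D\ln(2|\Sigma|)$ on the common support of the sources. Averaging $Y$ over $O((D\ln|\Sigma|)^2)$ fresh strings therefore distinguishes the two cases with advantage at least $1/2$.

Given a challenge with a single label, choose a coordinate uniformly from $1,\dots,r$ and place the challenge label there. Plant the earlier coordinates using our own secrets, and make the later ones uniform. By the hybrid argument, the test has advantage at least $1/(2r)\ge1/A$.

*The parameters.* Take $r=\log_2A$ or $r=64$, whichever gives the larger $k$. Then $k=\Omega(\ln A/\mu+1/\mu^2)$ and $k\le\mathrm{polylog}\,A$. Each of $n$, $D$, and $|\Sigma|$ is at most $A\cdot\mathrm{polylog}\,A$, and $|\Sigma|\ge A$, so $\ln N=\Theta(\ln A)$. The test takes $\mathrm{poly}(A)$ times the learner's time, and Assumption 8.1 completes the proof. ∎

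The theorem also has a version based on ordinary noisy parity. Cutting $d=k\log_2A$ input bits into $k$ groups gives an instance with linear functions $f_i$, as observed in [4, Section 2.3]. Our test works for every choice of the secrets. So if deciding noisy parity in dimension $d$ with advantage $1/d$ requires time $2^{\Omega(d/\ln d)}$, then Theorem 6 holds with its exponent divided by $\ln\ln N$.

## 9. DIRECTIONS FOR FURTHER RESEARCH

For distinguishable automata, the exponents in our upper and lower bounds are $\ln N/\mu^2$ and $\ln N/\mu+1/\mu^2$. They have the same order for fixed $\mu$, but the joint dependence remains open. The quasi-polynomial lower bound uses automata of large width, so polynomial time may be possible when the width and $\mu$ are both fixed.

We have not optimized the exponent $1/3$ in Theorem 1, the sample size in Theorem 2, or the rate in Theorem 3. It would also be useful to know when the dominating automaton can be made comparable in size to the model, and whether an analogue of Theorem 1 holds for models on trees.

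## APPENDIX: PROOFS OF TECHNICAL LEMMAS

*Proof of Lemma 2.1.* Let $\nu,\nu'$ be distributions on strings of the same length, and let $C$ be a complete prefix code. Define $\nu'_v$ arbitrarily when $\nu'(v)=0$. For $v\in C$ and any continuation $y$,
$$|\nu(vy)-\nu(v)\nu'_v(y)|\le|\nu(vy)-\nu'(vy)|+|\nu'(v)-\nu(v)|\,\nu'_v(y).$$
Summing gives
$$\sum_{v\in C}\nu(v)\,\mathrm{TV}(\nu_v,\nu'_v)\le2\,\mathrm{TV}(\nu,\nu').$$

Every block of $U'$ at position $t$ has the form $wv$ for a unique block $w$ of $U$. For fixed $w$, the possible words $v$ form a complete prefix code. Assign to $wv$ the distribution $(Q^{t,w})_v$. Apply the inequality with $\nu=M_{zw}$ and $\nu'=Q^{t,w}$, and average over $w$. ∎

*Proof of Lemma 7.2.* Let $P_1,\dots,P_n$ be the laws of the infinite output from the $n$ states, and let $R$ be their average. Let $\mathcal V$ be their span in the space of signed measures. Fix a Euclidean norm on $\mathcal V$; it is equivalent to the $L_1$ norm. Below, $C$ denotes constants that depend only on the HMM.

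For a word $w$, let $A_w\nu$ be the measure $\nu(w\,\cdot)$ on continuations. Then $A_w$ maps $\mathcal V$ into itself, $A_{vw}=A_wA_v$, and $A_w\nu$ has total mass $\nu(w)$. Every $\nu\in\mathcal V$ satisfies $|\nu|\le C\|\nu\|R$ as measures. Hence $\|A_w\|\le CR(w)$, and words with $R(w)=0$ may be ignored.

Let $s_1(w)\ge s_2(w)$ be the two largest singular values of $A_w$, with $s_2=0$ if $\dim\mathcal V=1$. Their product is the norm of $\wedge^2A_w$. Consequently
$$\omega_L=\sum_{|w|=L}\sqrt{s_1(w)s_2(w)}\qquad\text{satisfies}\qquad\omega_{L+L'}\le\omega_L\omega_{L'}.$$

Define $\Gamma_w\nu=A_w\nu-\nu(w)R_w$. For $\nu\in\mathcal V$, the density $h=d\nu/dR$ is bounded. By martingale convergence,
$$\sum_{|w|=L}\|\Gamma_w\nu\|_1=\int\bigl|h-\mathbb E_R[h\mid x_1,\dots,x_L]\bigr|\,dR\ \longrightarrow\ 0.$$
Applying this to a basis shows that $\sum_{|w|=L}\|\Gamma_w\|\to0$. The map $A_w-\Gamma_w$ has rank at most one, so $s_2(w)\le\|\Gamma_w\|$. Since $\sum_{|w|=L}s_1(w)\le C$, the Cauchy–Schwarz inequality gives $\omega_L\to0$. Submultiplicativity then yields $\omega_L\le C\rho_0^L$ for some $\rho_0\in(0,1)$.

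Next,
$$R(w)\Gamma_w\nu=R(w)A_w\nu-\nu(w)A_wR$$
is the contraction of $A_wR\wedge A_w\nu$ with the total-mass functional. Its norm is therefore at most $Cs_1(w)s_2(w)\|\nu\|$. Using $s_1(w)\le CR(w)$, we get
$$\|\Gamma_w\|\le Cs_2(w)\le C\sqrt{s_1(w)s_2(w)}.$$

For every history $z$, the law $M_z$ of the infinite continuation lies in $\mathcal V$ and has $L_1$ norm one. Hence
$$\sum_{|w|=L}M_z(w)\,\mathrm{TV}(M_{zw},R_w)=\tfrac12\sum_{|w|=L}\|\Gamma_wM_z\|_1\le C_0\rho_0^L.$$
Take $Q^{t,w}$ to be the appropriate marginal of $R_w$. Taking marginals cannot increase variation distance, blocks that reach position $D$ contribute no error, and the error never exceeds one. ∎
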